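# Classifying the symmetries that deep nonsingular ReLU-networks can encode

Claude

*Autonomous unpublished manuscript*

## Abstract

Bökman and Kahl proved that a two-layer ReLU-network with invertible weight matrices can only be equivariant under representations conjugate to scaled permutations, and that it is then layerwise equivariant. We extend their classification to arbitrary depth, for all groups and without identifiability assumptions. Consider networks of constant width $m$ whose image has non-empty interior in $\mathbb R^m$. Without biases, a representation admits such an equivariant network if and only if it preserves a pointed, full-dimensional polyhedral cone. With biases, exactly one further kind of direct summand is allowed, coming from products of simplices. As a consequence, we determine the minimal width needed, with biases, for every representation of a finite group. It is always $m$ or $m+1$. We also give a condition under which layerwise equivariance follows at any depth. Some condition is needed: every nontrivial admissible representation of a finite group has an equivariant network that no layerwise equivariant network of the same width can reproduce, however deep.

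## 1 Introduction

A network can be equivariant because each of its layers is equivariant, or because the asymmetries of different layers cancel. The first mechanism is well understood. Since ReLU commutes only with scaled permutations, it puts strong restrictions on the group representations involved. This paper asks which restrictions remain when the second mechanism is allowed as well.

Bökman and Kahl [2, Proposition 2.3] answered the question for $f(x)=W_2\,\mathtt{ReLU}(W_1x)$ with $W_1,W_2$ invertible, and showed that biases do not change the answer. The input and output representations must be conjugate to a common scaled permutation representation, which acts on the hidden layer. In geometric terms, they must preserve a simplicial cone.

Their hypothesis is equivalent to the image of $f$ having non-empty interior. In this form it makes sense at every depth, and we call networks of constant width that satisfy it *nonsingular*. Our main result, Theorem 2.4, completes the following table.

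| Nonsingular networks | Admissible representations |
|---|---|
| Two layers [2] | those preserving a simplicial cone |
| Any depth, no biases | those preserving a proper polyhedral cone |
| Any depth, with biases | direct sums of one as in the previous row and a simplex representation |

For example, rotation of the plane by $2\pi/n$ is a symmetry of some nonsingular network if and only if $n\le4$. Rotation of $\mathbb R^3$ about an axis is possible for every $n$, and the depth required is $\Theta(n)$. In Section 3 we turn to the second conclusion of [2], layerwise equivariance.

### 1.1 Related work

**Equivariance and layerwise equivariance.** The representations compatible with a pointwise nonlinearity are described in [14, 8]. For two-layer ReLU-networks, Agrawal and Ostrowski [1] classify the invariant architectures. Chen et al. [4] show that doubling the width suffices, and can be necessary, to make an invariant two-layer network layerwise equivariant. The closest result for deep networks is that of Shahverdi et al. [12], who derive layerwise equivariance from weak identifiability of the parameters. They point out that this hypothesis is problematic for ReLU. Our classification covers all nonsingular networks, identifiable or not. The new representations it finds cannot be realised layerwise at the same width.

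**Identifiability of ReLU-networks.** Under suitable conditions, the order of two neurons can be read off from the way their boundaries meet [11, 10, 9]. Proposition 3.1 adapts this idea. The classification does not use it.

**Layers as projections.** The description of a square ReLU-layer as a projection onto a cone is due to Carlsson [3] and Vallin et al. [13]. The latter authors also use such layers to project onto half-spaces [15]. We combine these ideas with the classical realisation of stellar subdivisions by convex polytopes [7], proving the version we need. The map in Example 2.5 is a tropical projection, cf. [6], and the last step of Proposition B.1 is in the spirit of the theory of positive bases [5].

### 1.2 Limitations

We consider exact equivariance on all of $\mathbb R^m$ and, as in [2, Proposition 2.3], outputs of full rank. The minimal width is determined for finite groups and networks with biases. We do not claim that the general depth bound is optimal. The condition in Proposition 3.1 is only sufficient.

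## 2 Equivariance at arbitrary depth

Write $\sigma=\mathtt{ReLU}$ and consider, for $L\ge2$,
$$f=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1,\qquad A_j(x)=W_jx+t_j .$$
All $W_j$ are $m\times m$ unless stated otherwise. The network is *bias-free* if all $t_j=0$.

Let $\rho_0,\rho_L$ be real linear representations of a group $G$. The network is *equivariant* if $f\circ\rho_0(g)=\rho_L(g)\circ f$ for all $g$. It is *layerwise equivariant* if the hidden layers carry representations $\rho_j$ that commute with $\sigma$, and $A_j\circ\rho_{j-1}(g)=\rho_j(g)\circ A_j$ for all $j$ and $g$. We often write $gx$ for $\rho_0(g)x$.

We call $f$ *nonsingular* if its image has non-empty interior. For $L\ge3$, invertible weights alone restrict nothing, since $\sigma(-\sigma(x))=0$ is equivariant under all representations. Even for nonsingular networks, something new happens at $L=3$.

**Example 2.1.** Define a bias-free network on $\mathbb R^3$ by
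$$u=\sigma(t,\ t+x,\ t+y),\qquad w=\sigma(u_1,\ 2u_1-u_2,\ 2u_1-u_3),$$
$$f(t,x,y)=(w_1,\ w_1-w_2,\ w_1-w_3).$$
For $t\le0$ the output is zero. For $t>0$ the network keeps $t$ and clips $x$ and $y$ to $[-t,t]$. It is therefore nonsingular and commutes with the quarter turn of the $(x,y)$-plane. No $3\times3$ permutation matrix with positive scalings has order four.

### 2.1 From layers to projections

For an affine function $\ell$ with linear part $\lambda$, and a vector $v$ with $\lambda(v)=1$, let
$$\pi_{\ell,v}(x)=x+\sigma(-\ell(x))\,v .$$
This is the projection onto the half-space $\{\ell\ge0\}$ along $v$.

Suppose all $W_j$ are invertible. Put $B_j=A_j\circ\cdots\circ A_1$ and $R_j=B_j^{-1}\circ\sigma\circ B_j$. Then
$$f=B_L\circ F,\qquad F=R_{L-1}\circ\cdots\circ R_1 .$$
Each neuron $a$ of layer $j$ gives a coordinate $\ell_a$ of $B_j$. The linear parts $\lambda_a$ form a basis, and we let $(v_a)$ be the dual basis. With $a$ ranging over layer $j$,
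$$R_j(x)=x+\sum_a\sigma(-\ell_a(x))\,v_a .\tag{1}$$
This map fixes the translated simplicial cone $C_j=\bigcap_a\{\ell_a\ge0\}$ pointwise and sends all other points to $\partial C_j$.

We refer to maps of the form (1) as *layers*. Any composition of layers is a network of width $m$, and it is bias-free if all $\ell_a$ are linear. We call $P=\bigcap_jC_j$ the *active polyhedron*. It contains no line and has at most $m(L-1)$ facets.

**Lemma 2.2.** *The network $f$ is nonsingular if and only if all $W_j$ are invertible and $\operatorname{int}P\neq\emptyset$. In that case:*

1. *$\operatorname{int}P$ is the set of points near which $f$ is an invertible affine map.*
2. *If $Q\subseteq P$, then $F$ fixes $Q$ pointwise and maps the complement of $\operatorname{int}Q$ into itself.*
3. *If $f$ is equivariant, then $P$ is invariant, $F$ commutes with $\rho_0$, and $\rho_L=W\rho_0W^{-1}$ for $W=W_L\cdots W_1$.*
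4. *An equivariant $f$ is layerwise equivariant if and only if every $C_j$ is invariant.*

*Proof.* If some $W_j$ is singular, or some hidden pre-activation at $x$ is non-positive, then $f(x)$ lies in one of finitely many Lipschitz images of hyperplanes. These are null sets. For invertible $W_j$, the inputs with all hidden pre-activations positive form $\operatorname{int}P$, and there $f=B_L$. This proves the equivalence and 1.

Each $R_j$ either fixes a point or moves it to $\partial C_j$, which misses $\operatorname{int}Q$. This proves 2.

If $f$ is equivariant, then $P$ is invariant by 1. Thus $B_L\circ\rho_0(g)=\rho_L(g)\circ B_L$ on $P$, and hence everywhere. This gives 3.

If $f$ is layerwise equivariant, then $R_j$ commutes with $\rho_0$, so its image $C_j$ is invariant. Conversely, if $C_j$ is invariant, then $\rho_j(g)=B_j\circ\rho_0(g)\circ B_j^{-1}$ is an affine bijection of the non-negative orthant. It is therefore a scaled permutation and commutes with $\sigma$. The maps $A_j$ intertwine these representations by construction. ∎

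For $L=2$ we have $P=C_1$, so parts 3 and 4 recover the result of [2].

### 2.2 From permutation representations to cones and simplices

A polyhedral cone is *proper* if it is pointed and has non-empty interior.

**Definition 2.3.** A *cone representation* is a representation that preserves a proper polyhedral cone. A *simplex representation* is one isomorphic to $\mathbb R^X/\mathbb R^Y$. Here $X$ is a finite $G$-set, $Y$ is a partition of $X$ into blocks that are permuted by $G$, and $\mathbb R^Y\subseteq\mathbb R^X$ consists of the vectors that are constant on each block. The zero-dimensional representation counts as both.

A simplex representation preserves a product of simplices, with one factor for each block. The standard representation of $S_{m+1}$ and all signed permutation representations are examples.

**Theorem 2.4.** *Let $G$ be any group and let $\rho_0,\rho_L:G\to\mathrm{GL}(\mathbb R^m)$ be representations.*

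1. *A bias-free nonsingular equivariant network exists if and only if $\rho_L\cong\rho_0$ and $\rho_0$ is a cone representation.*
2. *A nonsingular equivariant network with biases exists if and only if $\rho_L\cong\rho_0$ and $\rho_0$ is the direct sum of a cone representation and a simplex representation.*

Two constructions are needed. The first is short.

**Example 2.5.** On $\mathbb R^n/\mathbb R\mathbf 1$, let $R_j$ replace $x_i$ by $\max(x_i,x_j-1)$ for every $i\ne j$. This is a layer, with $\ell_i=x_i-x_j+1$ and $v_i$ the class of the $i$-th unit vector. Under these maps the $i$-th coordinate never decreases and never exceeds $\max(x_i,\max_jx_j-1)$. It reaches this value when $j$ is a maximising index. Hence $F=R_n\circ\cdots\circ R_1$ is given by
$$F(x)_i=\max\big(x_i,\ \max_jx_j-1\big).$$
This map is the identity near $0$ and commutes with $S_n$. Applying it to every block gives an equivariant map on any simplex representation.

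Here and below, networks are run in parallel by taking direct sums of their layers. Layers are idempotent, so depths can be made equal by repeating a last layer.

The second construction is carried out in Appendix A. Let $\varphi(K)$ be the number of maximal chains of faces of $K$.

**Proposition 2.6.** *For every proper polyhedral cone $K\subset\mathbb R^m$ there is a bias-free composition of layers with active polyhedron $K$ that commutes with all linear automorphisms of $K$. To commute with a given finite group of automorphisms, $m2^m\varphi(K)$ layers suffice, and $5n+3$ suffice if $K$ is a cone over an $n$-gon.*

*Proof of Theorem 2.4.* Lemma 2.2 shows that $\rho_L\cong\rho_0$ is necessary. Without biases, $P$ is an invariant proper polyhedral cone, which gives necessity in 1. Necessity in 2 is proved in Appendix B. For sufficiency, run the networks of Proposition 2.6 and Example 2.5 in parallel on the two summands, and compose with an isomorphism from $\rho_0$ to $\rho_L$. In case 1 only the first network is used. ∎

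### 2.3 Width and depth for finite groups

A nonzero representation of a finite group is a cone representation if and only if it has a nonzero fixed vector. Indeed, averaging an interior point of the cone gives such a vector. Conversely, let $e\neq0$ be fixed and choose an invariant inner product. The orbits of a basis close to $e$ lie in $\{\langle e,\cdot\rangle>0\}$, so they generate an invariant proper cone.

**Corollary 2.7.** *Let $\rho$ be a representation of a finite group on $\mathbb R^m$. Consider networks $\mathbb R^m\to\mathbb R^m$ with biases and arbitrary hidden widths that commute with $\rho$ and whose image has non-empty interior. The least possible maximal hidden width is $m$ if $\rho$ has a nonzero fixed vector or is a simplex representation. In all other cases it is $m+1$.*

*Proof.* No hidden layer can have width below $m$, and Theorem 2.4 decides whether width $m$ suffices. In general, take an invariant polytope $\Pi$ with non-empty interior and let $K\subset\mathbb R^{m+1}$ be the cone over $\Pi\times\{1\}$. With $F$ from Proposition 2.6, let $f(x)$ consist of the first $m$ coordinates of $F(x,1)$. Then $f$ commutes with $\rho$ and is the identity on $\Pi$. ∎

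The image of a two-dimensional simplex representation lies in the symmetry group of a triangle or a square. Rotation of the plane by $2\pi/n$ therefore needs width $2$ for $n\le4$ and width $3$ for $n\ge5$.

For prime $n$, a layerwise equivariant network with full-dimensional image needs width at least $n$. Its first weight matrix is injective, while a scaled permutation matrix of order $n$ has size at least $n$.

**Corollary 2.8.** *Let $n\ge3$. The least number of hidden layers in a nonsingular network on $\mathbb R^3$ that commutes with a rotation by $2\pi/n$ lies between $n/3$ and $5n+3$.*

*Proof.* Since $P$ contains no line, one of its facet normals is not parallel to the axis. The orbit of that facet has $n$ elements, so $3(L-1)\ge n$. For the upper bound, apply Proposition 2.6 to the cone over a regular $n$-gon. ∎

In particular, no fixed depth gives all admissible representations, even in dimension three.

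## 3 Layerwise equivariance

We first extend the layerwise conclusion of [2]. Call a set of hidden neurons *exposed* if some input makes their pre-activations zero and all other hidden pre-activations positive.

**Proposition 3.1.** *Let $f$ be nonsingular and equivariant, and suppose every single hidden neuron is exposed. Suppose also that for each hidden neuron $a$ in a layer $j\ge2$ there is a neuron $b$ in layer $j-1$ such that $\{a,b\}$ is exposed, and $b$ has nonzero weights to $a$ and to at least one other neuron. Then $f$ is layerwise equivariant.*

*Proof.* Write $\pi_a=\pi_{\ell_a,v_a}$ and let $d(a)$ be the layer of $a$. The hidden neurons correspond bijectively to the facets of $P$, so $G$ permutes them. Near an input exposing $a$ we have $F=\pi_a$. Hence $g\pi_ag^{-1}=\pi_{ga}$.

Let $z$ expose a pair $\{a,b\}$ as in the statement, so that $F=\pi_a\pi_b$ near $z$. Suppose $d(ga)\le d(gb)$. Then $F=\pi_{gb}\pi_{ga}$ near $gz$, and so $F=\pi_b\pi_a$ near $z$.

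We have $v_b=\sum_c(W_j)_{cb}v_c$, summed over layer $j$. Thus $v_a$ and $v_b$ are linearly independent and $w=\lambda_a(v_b)\ne0$. Comparing the coefficients of $v_a$ in the two expressions for $F(x)-x$ gives
$$\sigma\big(-\ell_a(x)-w\,\sigma(-\ell_b(x))\big)=\sigma(-\ell_a(x))$$
near $z$. This is false wherever $\ell_a(x)<0$ and $\ell_b(x)<0$. Such points exist near $z$, because the two hyperplanes are distinct.

Hence $d(ga)>d(gb)$, and induction gives $d(ga)\ge d(a)$ for all $a$. Since $g$ permutes a finite set, equality holds. Every $C_j$ is therefore invariant, and Lemma 2.2 applies. ∎

For $L=2$ the additional hypotheses hold automatically. They can also be met at every depth. On $\mathbb R^3$, take
$$\ell_{j,i}(t,x,y)=t-x\cos\theta_{j,i}-y\sin\theta_{j,i},\qquad \theta_{j,i}=\tfrac{2\pi i}{3}+j\delta,\qquad 0<\delta<\tfrac{2\pi}{3L}.$$
The network $F$ commutes with rotation by $2\pi/3$. Its active polyhedron is a cone over a circumscribed polygon in which the edges $(j,i)$ and $(j-1,i)$ are adjacent. The weights between hidden layers are $\frac13\big(1+2\cos(\delta+2\pi k/3)\big)\ne0$.

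Without additional hypotheses, the conclusion fails for every nontrivial admissible representation of a finite group. This includes permutation representations such as horizontal flips of images.

**Theorem 3.2.** *Let $\rho$ be a nontrivial representation of a finite group on $\mathbb R^m$ that admits a nonsingular equivariant network. Then some nonsingular network commuting with $\rho$ computes a function that no layerwise equivariant network with hidden widths at most $m$ computes, at any depth. If $\rho$ has a nonzero fixed vector, the example can be taken bias-free.*

*Proof.* A layerwise equivariant network computing the same function would have all widths equal to $m$ and be nonsingular. The recession cone of its $C_1$ would be invariant, so $\rho$ would have a nonzero fixed vector. This settles the case without one.

Otherwise $m\ge2$ and there is an invariant proper polyhedral cone $K$. Take $F$ and the vectors $p_\Phi$ from Proposition A.1. Suppose a layerwise equivariant network computes $F$. By Lemma 2.2 its active polyhedron is $K$ and its map $B_L$ is the identity.

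An element of finite order that preserves every facet preserves every extreme ray, and so is the identity. Hence there are a facet $\Phi$ and $g\in G$ with $g\Phi\ne\Phi$. Let $j$ be the first layer with a neuron $a$ such that $\ell_a$ vanishes on $\Phi$. Near a relative interior point $z$ of $\Phi$, layer $j$ acts as $\pi_{\ell_a,v_a}$ and the other layers have no effect. Since $F(z+sp_\Phi)=z$ for $s\ge0$, the vector $v_a$ is parallel to $p_\Phi$.

As $C_j$ is invariant, another neuron $b$ in layer $j$ vanishes on $g\Phi$. Now $\lambda_b(v_a)=0$ puts $p_\Phi$ in the span of $g\Phi$, contradicting Proposition A.1. ∎

## 4 Conclusions and future work

We classified the representations under which nonsingular ReLU-networks of any depth can be equivariant. Depth replaces simplicial cones by arbitrary proper polyhedral cones, and biases add products of simplices. For finite groups, biases together with one extra neuron per layer remove every restriction.

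Two questions remain open. One is the optimal depth for a general representation. The other is the minimal bias-free width for a representation of a finite group without nonzero fixed vectors. It lies between $m+1$ and $2m$, by Theorem 2.4 and the identity $x=\sigma(x)-\sigma(-x)$.

## A Networks with the symmetries of a given cone

### A.1 Finite groups

**Proposition A.1.** *Let a finite group $\Gamma$ of linear maps preserve a proper polyhedral cone $K\subset\mathbb R^m$, where $m\ge2$. There is a bias-free composition of layers $F$ with active polyhedron $K$ that commutes with $\Gamma$ and satisfies the depth bounds of Proposition 2.6. Moreover, for each facet $\Phi$ there is a vector $p_\Phi$, lying in the span of no facet, such that $F(z+sp_\Phi)=z$ for all $z\in\Phi$ and $s\ge0$.*

We will enlarge $K$ to a cone $Q_0$ and retract $Q_0$ equivariantly onto $K$ so that all of $\partial Q_0$ goes to the origin. The first layers of the network send the exterior of $Q_0$ to $\partial Q_0$. They need not be equivariant, since their asymmetry is erased afterwards.

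Fix a $\Gamma$-invariant inner product. By *generators* we mean the unit vectors on the extreme rays of $K$. For a face $\Phi$, let $b_\Phi$ be the sum of its generators, and put $e=b_K\in\operatorname{int}K$. For positive numbers $\varepsilon_k$ to be chosen, define
$$p_\Phi=b_\Phi-\varepsilon_ke\qquad(\dim\Phi=k,\quad1\le k\le m-1).$$
For $0\le k\le m-1$, let $\mathcal G_k$ consist of the generators and all $p_\Phi$ with $k<\dim\Phi<m$. Put $Q_k=\operatorname{cone}\mathcal G_k$, so that
$$K=Q_{m-1}\subseteq\cdots\subseteq Q_0 .$$

A *$k$-chain* is a sequence of faces $c=(\Phi_k\subset\cdots\subset\Phi_{m-1})$ with $\dim\Phi_j=j$. We say that it *starts at* $\Phi_k$, and set
$$E_c=\Phi_k+\operatorname{cone}(p_{\Phi_{k+1}},\dots,p_{\Phi_{m-1}}).$$
A basis of $\operatorname{span}\Phi_k$, together with $p_{\Phi_{k+1}},\dots,p_{\Phi_{m-1}},e$, is a basis of $\mathbb R^m$. Hence there is a unique linear functional $\ell_c$ that vanishes on $E_c$ and has $\ell_c(e)=1$. For $k\ge1$ we have $\ell_c(p_{\Phi_k})=-\varepsilon_k$. The group $\Gamma$ permutes the $p_\Phi$ and the $\ell_c$, and preserves each $Q_k$.

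**Lemma A.2.** *The $\varepsilon_k$ can be chosen so that $Q_0$ is pointed and the following hold for every $k$.*

1. *For each $k$-chain $c$, the functional $\ell_c$ is positive on all members of $\mathcal G_k$ other than the generators of $\Phi_k$ and the $p_{\Phi_j}$ with $j>k$.*
2. *For each $k$-chain $c$ with $k\ge1$ and each $k$-dimensional face $\Psi\ne\Phi_k$, we have $\ell_c(p_\Psi)>0$.*
3. *With $c$ ranging over the $k$-chains,*
$$Q_k=\bigcap_c\{\ell_c\ge0\}=\bigcup_c(E_c+\mathbb R_{\ge0}e),\qquad\partial Q_k\subseteq\bigcup_cE_c .$$

*Proof.* Fix an open linear half-space containing $K\setminus\{0\}$. We take every $\varepsilon_k$ small enough that the $p_\Phi$ lie in it. Then $Q_0$ is pointed.

For $k=m-1$ the $\ell_c$ are the facet functionals of $K$, and 1 holds. Suppose that the $\varepsilon_j$ with $j>k$ have been chosen and that 1 holds for some $k\ge1$. A $k$-dimensional face $\Psi\ne\Phi_k$ has a generator outside $\Phi_k$, so $\ell_c(b_\Psi)>0$. Thus 2 holds for small $\varepsilon_k$.

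Let $c'=(\Phi_{k-1},c)$ be a $(k-1)$-chain. Let $\mu$ be the linear functional with $\mu(b_{\Phi_k})=1$ that vanishes on $\Phi_{k-1}$, on $e$ and on the $p_{\Phi_j}$ with $j>k$. It does not depend on $\varepsilon_k$, and
$$\ell_{c'}=\ell_c+\varepsilon_k\mu .$$
Since $\Phi_{k-1}$ is a facet of $\Phi_k$, both $\mu$ and $\ell_{c'}$ are positive on the generators of $\Phi_k$ outside $\Phi_{k-1}$. For small $\varepsilon_k$, the functional $\ell_{c'}$ is positive on every member of $\mathcal G_k$ on which $\ell_c$ is positive. Finally, for $k$-dimensional $\Psi\ne\Phi_k$ we have $\ell_{c'}(p_\Psi)\to\ell_c(b_\Psi)>0$ as $\varepsilon_k\to0$. There are finitely many conditions, so 1 holds for $k-1$ once $\varepsilon_k$ is small.

For 3, take any $x\in\mathbb R^m$. Adding a real multiple of $e$ moves it to a facet $\Phi_{m-1}$. Subtract the largest multiple of $b_{\Phi_{m-1}}$ that keeps it in this facet. The result lies in a facet $\Phi_{m-2}$ of $\Phi_{m-1}$. Continue, stopping at dimension $k$. Since $p_\Phi\equiv b_\Phi$ modulo $e$, we obtain
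$$x=y+te,\qquad y\in E_c,\quad t=\ell_c(x),$$
for some $k$-chain $c$. If all $\ell_c(x)\ge0$, then $x\in E_c+\mathbb R_{\ge0}e\subseteq Q_k$. Conversely, every $\ell_c$ is non-negative on $Q_k$ by 1. This proves both equalities. If $t>0$, then $x$ is interior to $Q_k$, which gives the last assertion. ∎

*Proof of Proposition A.1.* We use one observation twice. Let $\ell$ be linear with $\ell(v)=1$, and suppose that $m-1$ independent linear functionals vanish on $v$ and are non-negative on a set $Z$. By (1), these functionals together with $\ell$ define a bias-free layer that agrees with $\pi_{\ell,v}$ on $Z$.

**Step 1: retracting $Q_{k-1}$ onto $Q_k$.** Let $1\le k\le m-1$. For a $k$-chain $c$ starting at $\Phi$, put
$$\pi_c(x)=x-\varepsilon_k^{-1}\sigma(-\ell_c(x))\,p_\Phi .$$
Let $T_k$ be the composition of all these projections, in any fixed order.

By Lemma A.2(3), each $x\in Q_{k-1}$ can be written as $q+sp_\Phi$ with $q\in Q_k$, $s\ge0$ and a single $k$-dimensional face $\Phi$. If $c$ does not start at $\Phi$, then $\pi_c$ fixes every such point, by Lemma A.2(2). If $c$ starts at $\Phi$, then $\pi_c$ makes the replacement
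$$s\longmapsto\min\big(s,\ \ell_c(q)/\varepsilon_k\big)\ge0 .\tag{2}$$
All intermediate points therefore stay in $Q_{k-1}$. The final point satisfies every inequality $\ell_c\ge0$, so it lies in $Q_k$. It equals
$$T_k(x)=x-\varepsilon_k^{-1}\sum_{\dim\Psi=k}\ \max_{c\text{ starts at }\Psi}\sigma(-\ell_c(x))\;p_\Psi .$$
This formula shows that $T_k$ commutes with $\Gamma$ on $Q_{k-1}$ and fixes $Q_k$ pointwise.

If $c$ starts at $\Phi$, then $p_\Phi$ is the only member of $\mathcal G_{k-1}$ on which $\ell_c$ is negative. It therefore spans an extreme ray of the pointed cone $Q_{k-1}$, and $m-1$ independent facet functionals of $Q_{k-1}$ vanish on it. By the observation, $\pi_c$ agrees on $Q_{k-1}$ with a layer. The cone of this layer contains $K$.

**Step 2: the boundary goes to zero.** A point of $\partial Q_0$ has the form $\sum_{j=1}^{m-1}s_jp_{\Phi_j}$ with $s_j\ge0$, for some $0$-chain. Apply (2) with $q=\sum_{j>k}s_jp_{\Phi_j}$ and $c=(\Phi_k,\dots,\Phi_{m-1})$. Since $\ell_c(q)=0$,
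$$T_k\Big(\sum_{j\ge k}s_jp_{\Phi_j}\Big)=\sum_{j>k}s_jp_{\Phi_j}.$$
Hence $T_{m-1}\circ\cdots\circ T_1$ vanishes on $\partial Q_0$.

**Step 3: retracting $\mathbb R^m$ onto $Q_0$.** Begin with the layer given by $m$ independent facet functionals of $Q_0$. Choose linear coordinates in which $x_1$ is their sum. The image of this layer contains $Q_0$ and lies in $\{\|x\|\le Mx_1\}$ for some $M$.

Let $D_j$ be the projection of $Q_0$ to the first $j$ coordinates, so that $D_1=[0,\infty)$ and $D_m=Q_0$. For $j=2,\dots,m$ in turn, project along the $j$-th axis onto each facet half-space of $D_j$ whose inequality involves $x_j$. If $(x_1,\dots,x_{j-1})\in D_{j-1}$, the values of $x_j$ that give a point of $D_j$ form a non-empty interval. Each projection either does nothing or moves $x_j$ towards this interval without passing its nearer endpoint. Satisfied inequalities thus remain satisfied, and afterwards $(x_1,\dots,x_j)\in D_j$.

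These projections are Lipschitz, fix $0$ and preserve $x_1$. After enlarging $M$, all intermediate points lie in $Z=\{\|x\|\le Mx_1\}$. The functionals that are close to $x_1$ and vanish on the $j$-th axis are non-negative on $Z$, and there are $m-1$ independent ones. By the observation, each projection agrees on $Z$ with a layer whose cone contains $Q_0$.

Call the resulting composition of layers $T_0$. It maps into $Q_0$. By Lemma 2.2(2), it fixes $Q_0$ pointwise and sends all other points to $\partial Q_0$.

**Step 4: conclusion.** Put $F=T_{m-1}\circ\cdots\circ T_0$. It commutes with $\Gamma$ on the invariant set $Q_0$ and vanishes outside it, so it commutes with $\Gamma$ everywhere. All its layer cones contain $K$, and $T_{m-1}$ uses every facet functional of $K$. Its active polyhedron is therefore $K$.

Let $\Phi$ be a facet, $z\in\Phi$ and $s\ge0$. The point $z+sp_\Phi$ lies in $Q_{m-2}$, so it is fixed by $T_0,\dots,T_{m-2}$. By (2), $T_{m-1}$ sends it to $z$. The facet functional of $\Phi$ is negative on $p_\Phi$ and all other facet functionals are positive on it, so $p_\Phi$ lies in the span of no facet.

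It remains to count layers. Step 1 uses at most $(m-1)\varphi(K)$. Each facet of $Q_0$ is some $E_c$, which is generated by $m-1$ vectors, so $Q_0$ has at most $2^{m-1}\varphi(K)$ proper faces. Distinct facets of $D_j$ have distinct proper faces of $Q_0$ as preimages. The total is thus at most
$$1+(m-1)(2^{m-1}+1)\varphi(K)\le m2^m\varphi(K).$$
For a cone over an $n$-gon, Step 1 uses $2n+n$ layers and Step 3 at most $1+2+2n$. ∎

### A.2 Proof of Proposition 2.6

The statement for finite groups is Proposition A.1. For $m=1$, a single layer suffices.

Let $H$ be the group of all linear automorphisms of $K$, and let $H_0$ be the normal subgroup of finite index that preserves each extreme ray. The extreme rays span $\mathbb R^m$. Hence $\mathbb R^m=\bigoplus_\chi V_\chi$, where $H_0$ acts on $V_\chi$ through a positive character $\chi$ and the characters are distinct. Each extreme ray lies in one $V_\chi$. Thus $K=\bigoplus_\chi K_\chi$ with $K_\chi$ proper in $V_\chi$. By normality, $H$ permutes these summands.

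Let $H_\chi$ be the stabiliser of $V_\chi$. Restrict its elements to $V_\chi$ and rescale them by positive numbers to have determinant $\pm1$. This homomorphism is trivial on $H_0$, so its image is a finite group preserving $K_\chi$. Let $F_\chi$ be the network for that finite group. It is positively homogeneous, so it commutes with all of $H_\chi$.

Do this for one $\chi$ in each $H$-orbit, and use $hF_\chi h^{-1}$ on $hV_\chi$. As a function, this does not depend on the choice of $h$. The direct sum of these networks commutes with $H$ and has active polyhedron $K$. ∎

## B Network layers with bias

### B.1 Finite groups without fixed vectors

An invertible first layer makes a network constant along certain directions on entire half-spaces. We show that this alone forces a simplex representation, provided no nonzero point is mapped to the origin.

A continuous piecewise affine map, always with finitely many pieces, *ignores* a vector $u$ on an open convex set if its derivative along $u$ vanishes almost everywhere on the set. Equivalently, it is constant on all segments in the set that are parallel to $u$. The ignored vectors form a subspace.

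**Proposition B.1.** *Let a finite group $G$ act linearly on $V$ with no nonzero fixed vector. Let $F:V\to V$ be continuous, piecewise affine and equivariant, with $F^{-1}(0)=\{0\}$. Suppose there are dual bases $(\lambda_i)$ and $(v_i)$ such that $F$ ignores $v_i$ on a half-space $\{\lambda_i<c_i\}$ for each $i$. Then $V$ is a simplex representation.*

*Proof.* Use indices $a=(g,i)$, with $\lambda_a=\lambda_i\circ g^{-1}$ and $v_a=gv_i$. We identify $i$ with $(1,i)$, and let $G$ act on indices by left multiplication. The letters $i,j$ always refer to the given bases.

Let $N_a$ be the subspace of vectors that $F$ ignores on $\{\lambda_a<-\tau\}$ for some $\tau$. Then $v_a\in N_a$ and $N_{ga}=gN_a$. Fix one $\tau>0$ that works for all $a$ and all vectors in $N_a$, and put $H_a=\{\lambda_a<-\tau\}$.

**Step 1: comparing half-spaces.** We claim that
$$u\in N_a,\quad\lambda_a(u)\ge0,\quad\lambda_b(u)>0\quad\Longrightarrow\quad N_b\subseteq N_a .\tag{3}$$
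Let $w\in N_b$ and $x,x+w\in H_a$. For large $s$, both $x-su$ and $x+w-su$ lie in $H_a\cap H_b$. Hence
$$F(x)=F(x-su)=F(x+w-su)=F(x+w),$$
which proves (3). It follows that
$$\lambda_b|_{N_a}\ne0\quad\Longrightarrow\quad gN_b\subseteq N_a\ \text{ for some }g\in G.\tag{4}$$
Indeed, choose $u\in N_a$ with $\lambda_b(u)\ne0$ and, changing sign if needed, $\lambda_a(u)\ge0$. There are no nonzero fixed vectors, so $\sum_g\lambda_{gb}(u)=0$. Some term is therefore positive, and (3) applies.

**Step 2: a filtration.** List the $G$-orbits of the subspaces $N_a$ as $\mathcal O_1,\dots,\mathcal O_r$, in order of non-decreasing dimension. Say that $a$ has *type* $k$ if $N_a\in\mathcal O_k$. If $b$ has larger type than $a$, then $\lambda_b$ vanishes on $N_a$. Otherwise (4) and the ordering would give $gN_b=N_a$.

Let $U_k$ be the sum of all $N_a$ of type at most $k$, with $U_0=0$. This invariant subspace contains the $v_i$ of type at most $k$ and is annihilated by the remaining $\lambda_i$. It is therefore spanned by those $v_i$. By complete reducibility, $V\cong\bigoplus_kU_k/U_{k-1}$. Direct sums of simplex representations are simplex representations, so it suffices to treat one quotient $T=U_k/U_{k-1}$.

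From now on all indices have type $k$, and bars denote images in $T$. The $\lambda_a$ descend to $T$, and the $\bar v_i$ form a basis dual to the $\lambda_i$. All $N_a$ have the same dimension, so the conclusion of (3) becomes $N_b=N_a$.

**Step 3: each $\bar N_a$ is a line.** These subspaces are nonzero and have a common dimension. Suppose it is at least two. Fix $i$ and choose $u\in N_i$ with $\bar u\ne0$ and $\lambda_i(u)=0$. After a change of sign, $\lambda_j(u)>0$ for some $j\ne i$. Then $N_j=N_i$ by (3). This space contains $v_i$ and $v_j$, so $\lambda_i$ and $\lambda_j$ are independent on it.

Write $\mathcal O_k=\{M_1,\dots,M_n\}$. By symmetry, each $M_p$ equals $N_a=N_{a'}$ for two indices whose functionals are independent on $M_p$. If $N_b\ne M_p$, then (3) shows that $\lambda_b$ vanishes on $M_p\cap\ker\lambda_a$ and on $M_p\cap\ker\lambda_{a'}$. These span $M_p$, so
$$N_b\ne M_p\quad\Longrightarrow\quad\lambda_b|_{M_p}=0 .\tag{5}$$

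Put
$$\Omega_p=\bigcup_{a:\,N_a=M_p}H_a,\qquad S=(M_1+\cdots+M_n)\cap\Omega_1\cap\cdots\cap\Omega_n .$$
By (5), adding a vector of $M_q$ with $q\ne p$ does not affect membership in $\Omega_p$. The set $S$ is invariant and does not contain $0$. It is non-empty, since it contains $-2\tau\sum_pv_{a_p}$ whenever $N_{a_p}=M_p$ for each $p$.

For every $x$, the map $F$ is constant on $(x+M_p)\cap\Omega_p$. To see this, note that the set is a union of open half-spaces of $x+M_p$, on each of which $F$ is constant. Two half-spaces with non-parallel boundaries intersect, and the boundaries are not all parallel.

Now let $x,y\in S$. Write $y-x=\sum_pw_p$ with $w_p\in M_p$, and put $x_p=x+w_1+\cdots+w_p$, so that $x_0=x$ and $x_n=y$. Comparing with $x$ shows that $x_{p-1}\in\Omega_p$, and comparing with $y$ shows that $x_p\in\Omega_p$. Hence $F(x_{p-1})=F(x_p)$ for all $p$.

Thus $F$ is constant on $S$. Its value there is fixed by $G$, so it is $0$. This contradicts $F^{-1}(0)=\{0\}$.

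**Step 4: finding the blocks.** Choose an invariant norm on $T$ and let $X$ be the finite $G$-set of vectors $\bar v_a/\|\bar v_a\|$. If $\lambda_b(\bar v_a)>0$, then $N_a=N_b$ by (3). By Step 3, $\bar v_a$ is then a positive multiple of $\bar v_b$. So each $\lambda_b$ is positive on exactly one element of $X$.

Let $X_0\subseteq X$ be the normalised basis $(\bar v_i)$, and let $X_1=X\setminus X_0$. Every $u\in X_1$ has non-positive coordinates in this basis. The kernel of the natural surjection $\mathbb R^X\to T$ therefore has a basis $(r_u)_{u\in X_1}$ of non-negative vectors, where $r_u$ equals $1$ at $u$ and $0$ on the rest of $X_1$.

The non-negative vectors in the kernel are exactly the non-negative combinations of the $r_u$. Hence $G$ permutes the rays spanned by the $r_u$. Rescaled to have coordinate sum $1$, these vectors form a $G$-set $Y$, and
$$\mathbb R^X\cong T\oplus\mathbb R^Y .\tag{6}$$

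Let $X'\subseteq X$ consist of the points that lie in the support of exactly one member of $Y$. Assigning this member defines an equivariant map $X'\to Y$. It is surjective because $X_1\subseteq X'$. Taking dimensions of the fixed subspaces in (6) gives
$$|X/G|=|Y/G|\le|X'/G| .$$
Thus $X'=X$. The fibres of $X\to Y$ are blocks permuted by $G$, and (6) gives $T\cong\mathbb R^X/\mathbb R^Y$. ∎

### B.2 Proof of necessity in Theorem 2.4(2)

Let $f$ be nonsingular and equivariant. By Lemma 2.2, $G$ preserves $P$ and commutes with $F$. The mean of the vertices of $P$ is fixed by $G$. We move the origin there, which keeps the action linear.

**Splitting the space.** The group permutes the vertices of $P$ and the extreme rays of its recession cone. By conjugation, it also permutes the finitely many Jacobians that $F$ has on open sets. Let $G_0$ be the common kernel of these three actions. It is normal and has finite index.

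The vertices and extreme rays span $\mathbb R^m$. The vertices are fixed by $G_0$, and the rays consist of common eigenvectors. Hence $\mathbb R^m=V'\oplus V''$, where $V'$ is the fixed space of $G_0$ and $V''$ is the sum of its other common eigenspaces. Both are $G$-invariant.

All vertices lie in $V'$, and each extreme ray lies in $V'$ or in $V''$. Thus
$$P=P'+K'',$$
where $P'$ is an invariant polyhedron with non-empty interior in $V'$, and $K''$ is an invariant proper polyhedral cone in $V''$. In particular, $V''$ is a cone representation.

On $V'$ the group acts through the finite quotient $G/G_0$. If $V'$ is zero or has a nonzero fixed vector, then it is a cone representation too, and so is $\rho_0$. Assume otherwise. It remains to verify the hypotheses of Proposition B.1 on $V'$.

**Splitting the function.** Every Jacobian of $F$ commutes with $G_0$, so it preserves $V'$ and $V''$. Hence
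$$F(x'+x'')=F'(x')+F''(x''),$$
where $F':V'\to V'$ and $F'':V''\to V''$ are continuous, piecewise affine and equivariant. They are the identity on $P'$ and $K''$, respectively.

Averaging an interior point of $P'$ shows that $0\in\operatorname{int}P'$. Suppose $F'(x')=0$, and take $x''\in\operatorname{int}K''$. Then $F(x'+x'')=x''\in\operatorname{int}P$. By Lemma 2.2(2), the point $x'+x''$ lies in $P$ and is fixed by $F$. So $x'=0$, and $(F')^{-1}(0)=\{0\}$.

**Splitting the first layer.** Let $a$ be a neuron in the first layer, and write $v_a=v'+v''$. By (1), $F$ ignores $v_a$ on $\{\ell_a<0\}$.

If $\lambda_a|_{V''}\ne0$, this half-space projects onto all of $V'$. Then $F'$ ignores $v'$ everywhere, and $v'=0$ because $F'$ is the identity on an open set. In the same way, $\lambda_a|_{V'}\ne0$ implies $v''=0$.

Since $\lambda_a(v_a)=1$, the vector $v_a$ lies in one of the two summands and $\lambda_a$ vanishes on the other. The neurons with $v_a\in V'$ therefore give dual bases of $V'$, and $F'$ ignores each such $v_a$ on $\{\ell_a<0\}\cap V'$. By Proposition B.1, $V'$ is a simplex representation. ∎
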